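\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{\bf Minimum Time for Power-Constrained Sweeping Processes with Applications to Large Fleets of Marine Surface Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the free-time sweeping process describing $n$ equal disks that move in the plane without obstacles and may push one another. Each disk has its own target at most $d\ge1$ diameters away. When the mean square of the thrusts is bounded by one, we prove that the worst-case minimum time has order $d+d^{1/3}n^{1/6}$, up to a power of $\log(2d)$ in the lower bound. The lower bound rests on a quantitative rigidity theorem for nearly densest disk packings. For individually bounded thrusts, we deduce that the worst-case time becomes proportional to $d$ at $d=n^{1/4}$, up to logarithmic factors.
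\end{abstract}

\section{Introduction and Problem Formulation}\label{sec:intro}

In Moreau's {\em sweeping process} \cite{moreau}, a point is held in a closed set by a reaction normal to the boundary. If the set consists of the configurations of nonoverlapping disks, this reaction is a system of contact forces. Maury and Venel \cite{mv} used such dynamics to model crowds, and Hedjar and Bounkhel \cite{hb} applied them to marine surface vehicles.

Cao, Khalil, Mordukhovich, Nguyen, Nguyen, and Pereira \cite{source} formulated a free-time optimal control problem for the latter model. They treated two vessels, one of which pushes the other, and proposed models with many vessels for further study. Necessary optimality conditions for free-time sweeping processes have since been developed and applied in \cite{brb,cmnp,cmnn,mnn}, and a Hamilton--Jacobi description of the minimum time is given in \cite{cp}. These results do not tell us {\em how much time a large fleet needs}, or how much of the delay caused by congestion can be recovered by pushing.

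To address these questions, we keep the exact nonconvex set of admissible configurations
\[
A:=\big\{x=(x^1,\ldots,x^n)\in\R^{2n}\;\big|\;|x^i-x^j|\ge1\ \text{ for }i\ne j\big\}.
\]
Given $a,b\in A$, problem $(P)$ is to minimize $T$ over measurable controls and absolutely continuous arcs satisfying
\begin{equation}\label{P}
\begin{cases}
\dot x(t)\in-N\big(x(t);A\big)+u(t),\quad u(t)\in U\quad\text{a.e. }t\in[0,T],\\
x(0)=a,\quad x(T)=b.
\end{cases}
\end{equation}
We consider a bound on the total power and a bound on each thrust:
\[
U_2:=\Big\{u\;\Big|\;\frac1n\sum_{i}|u^i|^2\le1\Big\},\qquad
U_\infty:=\Big\{u\;\Big|\;\max_i|u^i|\le1\Big\}.
\]
Let $T_p(a,b)$ be the optimal value of $(P)$ for $U=U_p$, put $|a-b|_\infty:=\max_i|a^i-b^i|$, and define the {\em worst-case minimum time}
\[
\Theta_p(n,d):=\sup\big\{T_p(a,b)\;\big|\;a,b\in A,\ |a-b|_\infty\le d\big\}.
\]
Our main result is that, for $d\ge1$, the quantity $\Theta_2(n,d)$ has order $d+d^{1/3}n^{1/6}$, up to a power of $\log(2d)$ in the lower bound. The lower bound also holds for $\Theta_\infty$.

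The closest earlier work is by Demaine, Fekete, Keldenich, Meijer, and Scheffer \cite{dfkms}, who consider disks with {\em bounded speeds}. They show that the ratio of time to distance is bounded for well-separated disks, is $O(n^{1/2})$ in general, and can be at least of order $n^{1/4}$. We borrow from them the idea of counting free area in a dense packing and the scheme of routing by flows between tiles. Their lower bound does not apply to \eqref{P}: even for $U_\infty$, contact forces can give a disk a speed of order $\sqrt n$. One must rule out that a few fast defects rearrange the whole fleet.

We do this by proving that a packing which wastes much less than $R$ units of area in a ball of radius $R$ is, up to a logarithmic loss, close to {\em a single rigid lattice} in a smaller concentric ball. Stability of the hexagonal packing on bounded scales goes back to Fejes T\'oth \cite{ft}; see also \cite{mag}. Large-scale rigidity is known for sticky disks \cite{fks}, where every lost contact has a fixed cost. In our setting all contacts may be slightly open and dislocations are allowed.

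Section~\ref{sec:ass} lists the standing assumptions, and Section~\ref{sec:tools} collects the tools. The main theorems are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:rig}--\ref{sec:up}. Section~\ref{sec:marine} applies them to the marine model, and Section~\ref{sec:concl} discusses what remains open.

\section{Standing Assumptions}\label{sec:ass}

Throughout the paper we assume the following.
\begin{itemize}
\item[(H1)] All disks have diameter one, and there are no other obstacles.
\item[(H2)] The labeled configurations $a,b\in A$ satisfy $|a-b|_\infty\le d$ with $d\ge1$. No condition on their shape or separation is imposed.
\end{itemize}
With $D_{ij}(x):=|x^i-x^j|-1$, the normal cone $N(x;A)$ is generated by the vectors $-\nabla D_{ij}(x)$ for which $D_{ij}(x)=0$; see \cite{mv}. The derivative of $D_{ij}(x(t))$ vanishes a.e.\ on the zero set of this function. Hence solutions of \eqref{P} satisfy $\langle\dot x-u,\dot x\rangle=0$, and for both control sets
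\begin{equation}\label{energy}
\sum_i|\dot x^i(t)|^2\le\sum_i|u^i(t)|^2\le n\quad\text{a.e.}
\end{equation}
Conversely, every Lipschitz path in $A$ solves the inclusion with $u=\dot x$.

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, are absolute unless stated otherwise. The area of a set $E$ is $|E|$.

\section{Tools of Discrete Geometry}\label{sec:tools}

Besides Hall's marriage theorem, we use four classical facts.
\begin{itemize}
\item[(T1)] The edges of a bipartite multigraph of maximum degree $\Delta$ split into $\Delta$ matchings (K\H{o}nig; see \cite{sch}).
\item[(T2)] A real flow on a finite graph with integer divergence can be rounded, up or down on each edge, to an integer flow with the same divergence \cite{sch}.
\item[(T3)] Every permutation of $\{0,1\}^m$ is a product of $2m-1$ layers. Each layer consists of disjoint transpositions that change one and the same coordinate, and each coordinate is used at most twice \cite{benes}.
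\item[(T4)] For a bounded measurable set $\Omega\subset\R^2$ with $|\Omega|>0$, there is a convex function $\psi$ on $\R^2$ with $|\nabla\psi|\le\sqrt{|\Omega|/\pi}$ and $\det D^2\psi=1$ a.e.\ in $\Omega$ \cite{brenier,mccann}. In particular, $\Delta\psi\ge2\cdot{\bf1}_\Omega$ in the sense of distributions.
\end{itemize}

A {\em packing} is a family of centers with mutual distances at least one. Let $\Lambda$ be the lattice generated by $e_1=(1,0)$ and $e_2=(1/2,\sqrt3/2)$. Its Voronoi hexagons have area $\omega:=\sqrt3/2$ and circumradius $1/\sqrt3$. A {\em crystal} is the image of $\Lambda$ under a rigid motion. For a packing $x$, let $V_i$ be the intersection of the Voronoi cell of $x^i$ with the ball $B(x^i,1/\sqrt3)$. The next lemma is a quantitative form of a classical one \cite{ft}.

\begin{lemma}\label{cell}
We have $\epsilon:=|V_i|-\omega\ge0$. If $\epsilon$ is small enough, six centers lie within $C\epsilon$ of the vertices of a regular hexagon of side one centered at $x^i$.
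\end{lemma}

\begin{proof}
Each other center $x^j$ closer than $2/\sqrt3$ cuts from $B(x^i,1/\sqrt3)$ a cap of half-angle $\theta_j\in(0,\pi/6]$, where $\cos\theta_j=\omega|x^i-x^j|$. The cap has area $G(\theta_j)/3$ with $G(\theta):=\theta-\sin\theta\cos\theta$. No point is closer than $1/\sqrt3$ to three centers, so the caps do not overlap and $\sum\theta_j\le\pi$. With $\kappa:=6G(\pi/6)/\pi$ we get
\[
3\epsilon=\kappa\Big(\pi-\sum_j\theta_j\Big)+\sum_j\big(\kappa\theta_j-G(\theta_j)\big).
\]
Strict convexity of $G$ gives $\kappa\theta-G(\theta)\ge c\min\{\theta,\pi/6-\theta\}$. Thus $\epsilon\ge0$, and for small $\epsilon$ exactly six of the angles lie within $C\epsilon$ of $\pi/6$. Their arcs do not overlap, which yields the hexagon.
\end{proof}

The {\em wasted area} of $x$ is the nonnegative measure $\mu_x$ with density $1-\omega/|V_i|$ on $V_i$ and density one outside these cells. Thus
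\begin{equation}\label{mu}
\int\varphi\,d\mu_x=\int\varphi-\omega\sum_i\frac1{|V_i|}\int_{V_i}\varphi .
\end{equation}
We compare packings by means of the functions $f_x(z):=\min\{\dist(z,x),1/4\}$. For any two packings $x,y$,
\begin{equation}\label{F}
\min\{\dist(x^i,y),1\}\le C\int_{B(x^i,1/2)}|f_x-f_y|.
\end{equation}
Indeed, let $t=\dist(x^i,y)$. If $t\ge1/8$, the integrand is at least $1/16$ on $B(x^i,1/32)$. Otherwise it is at least $t/\sqrt2$ on the quarter of $B(x^i,1/8)$ facing away from the nearest point of $y$.

\begin{lemma}\label{compare}
Let $\Gamma,\Gamma'$ be crystals with $\int_{B(z,r)}|f_\Gamma-f_{\Gamma'}|\le\beta r^2$, where $r\ge10$ and $\beta$ is small enough. Then $\Gamma'=g\Gamma$ for a rigid motion $g$ that rotates by at most $C\beta/r$ and moves each point of $B(z,4r)$ by at most $C\beta$.
\end{lemma}

\begin{proof}
By \eqref{F}, the ball contains a row of $m\ge\max\{2,cr\}$ consecutive sites $p+te$ of $\Gamma$ whose mean distance from $\Gamma'$ is at most $C\beta$. Two consecutive ones lie within $C\beta$ of $\Gamma'$, so $|e-e'|\le C\beta$ for a unit period $e'$ of $\Gamma'$. The points $p+t(e-e')$ have the same distances from $\Gamma'$ as the sites $p+te$. They lie on a segment with a small constant spacing, so their mean distance from any packing is at least $c\min\{1,m|e-e'|\}$. Hence $|e-e'|\le C\beta/r$. Let $g$ turn $e$ into $e'$ and carry one of the two sites above to the nearest site of $\Gamma'$.
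\end{proof}

\section{Minimum Time Estimates}\label{sec:main}

The following two theorems hold with absolute constants $c,C,\gamma>0$.

\begin{theorem}\label{main}
Under {\rm(H1)} and {\rm(H2)}, for all $n\ge1$ and $d\ge1$ we have:
\begin{itemize}
\item[1.] The {\sc lower estimate}
\[
\Theta_2(n,d)\ge c\Big(d+\frac{d^{1/3}n^{1/6}}{\log^{\gamma/3}(2d)}\Big).
\]
\item[2.] The {\sc upper estimate}
\[
\Theta_2(n,d)\le C\big(d+d^{1/3}n^{1/6}\big).
\]
\end{itemize}
In particular, $\sup_{d\ge1}\Theta_2(n,d)/d$ lies between two constant multiples of $n^{1/6}$.
\end{theorem}

\begin{theorem}\label{rigid}
For every packing $x$, every $z\in\R^2$, and every $R\ge1$, there is a crystal $\Gamma$ such that
\begin{equation}\label{rig}
\int_{B(z,R)}|f_x-f_\Gamma|\le K(R)\,R\,\mu_x\big(B(z,20R)\big),\qquad K(R):=C\log^\gamma(2R).
\end{equation}
\end{theorem}

By \eqref{F}, a wasted area $\delta R$ therefore allows a mean distance from the crystal of only $O(K(R)\delta)$. Two half-crystals separated by a straight gap of small width $\delta$ show that this is optimal apart from the logarithm.

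The exponents in Theorem~\ref{main} have a simple heuristic explanation. In time $T$, a dense fleet can open cracks of unit width at spacing $\ell=\sqrt n/T$. At a given moment, deformation on the scale $d$ is possible only near the cracks, which involves a fraction $d/\ell$ of the disks. Spending all the power there and moving the cracks through the fleet takes time $\sqrt{d\ell}$. The balance $T=\sqrt{d\ell}$ gives $T^3=d\sqrt n$.

\section{Proof of the Rigidity Theorem}\label{sec:rig}

We prove \eqref{rig} with a fixed constant for $R\le400$. We then show that, for $R>400$, its validity at radius $r=\sqrt R$ with a constant $K$ implies its validity at radius $R$ with the constant $CK$. Iterating $O(\log\log R)$ times gives the theorem. The induction step combines slicing, as in Korn--Poincar\'e inequalities for functions with small jump sets \cite{ccf}, with the stability of additive functions in the spirit of \cite{blr,hyers}. Take $z=0$.

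\medskip\noindent{\bf Step 1: bounded radii.}
Let $R\le400$. We may assume that $\epsilon:=\mu_x(B(0,20R))$ is small. Then some center lies in $B(0,1)$, and Lemma~\ref{cell} applies to every center in $B(0,19R)$. Start from the hexagon of the first center and pass from neighbor to neighbor. This gives a crystal $\Gamma$ whose sites in $B(0,R+3)$ are all within $C\epsilon$ of centers. There is no room for further centers in $B(0,R+1)$, and so $|f_x-f_\Gamma|\le C\epsilon$ on $B(0,R)$.

\medskip\noindent{\bf Step 2: local crystals and their orientations.}
Let $R=r^2>400$ and $\delta:=K\mu_x(B(0,20R))/R$. We need a crystal for which the left side of \eqref{rig} is $O(\delta R^2)$, so we may assume that $\delta$ is small. For $w\in B(0,19R)$, choose a crystal $\Gamma_w$ with
\begin{equation}\label{local}
\int_{B(w,r)}|f_x-f_{\Gamma_w}|\le\beta(w)r^2,\qquad\beta(w):=K\mu_x(B(w,20r))/r.
\end{equation}
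The sum of $\beta$ over any $r/4$-separated subset of $B(0,19R)$ is $O(\delta r)$. Let $\theta(w)\in\R/\frac\pi3\Z$ be the orientation of $\Gamma_w$. If $|w-w'|\le r/2$, then Lemma~\ref{compare} on $B(w,r/2)$ gives
\begin{equation}\label{angle}
\min\{1,r|\theta(w)-\theta(w')|\}\le C\big(\beta(w)+\beta(w')\big),
\end{equation}
the inequality being trivial when $\beta(w)+\beta(w')$ is not small.

Take the square grid of mesh $r/4$ in $[-10R,10R]^2$, and join any two of its points along a row and a column. By \eqref{angle}, the mean of $\min\{1,r|\theta(w)-\theta(w')|\}$ over all pairs of grid points is $O(\delta)$. After a rotation of coordinates we may thus assume that
\[
\alpha(w):=\min\{1,r|\theta(w)|\}
\]
has mean $O(\delta)$ on this grid.

Let $k_1,k_2,k_3$ be shortest nonzero vectors of the dual lattice of $\Lambda$ with $k_1+k_2+k_3=0$. Their length is $2/\sqrt3$. Put $m:=\lceil4r\rceil$ and
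\[
\mathcal G:=\Big\{w(s,t):=\frac r4(sk_1+tk_2)\;\Big|\;s,t\in\Z,\ |s|,|t|,|s-t|\le6m\Big\}\subset B(0,9R).
\]
Comparing each point with a nearest point of the square grid by \eqref{angle}, we see that $\alpha$ has mean $O(\delta)$ on $\mathcal G$ too.

\medskip\noindent{\bf Step 3: phases.}
Let $p(w)$ be a site of $\Gamma_w$ nearest to $w$, and set
\[
\phi_j(w):=k_j\cdot p(w)\in\R/\Z,\qquad\text{so that}\quad\phi_1+\phi_2+\phi_3=0.
\]
In this section $\|\cdot\|$ is the distance to $\Z$, and $k^\theta$ is the vector $k$ rotated by $\theta$. Let $w,w'$ be adjacent in $\mathcal G$, and write $\theta=\theta(w)\in[-\pi/6,\pi/6]$ and $\bar\beta=\beta(w)+\beta(w')$. If $\bar\beta$ is small, then $p(w')$ is within $C\bar\beta$ of $\Gamma_w$ by Lemma~\ref{compare}. Since $k_j^\theta$ takes integer values on the periods of $\Gamma_w$,
\begin{equation}\label{phase}
\phi_j(w')-\phi_j(w)=(k_j-k_j^\theta)\cdot(w'-w)+O(|\theta|+\bar\beta)\pmod1 .
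\end{equation}
In all cases it follows that
\begin{equation}\label{rough}
\|\phi_j(w')-\phi_j(w)\|\le C\big(\alpha(w)+\bar\beta\big).
\end{equation}
If $w'-w$ is parallel to $k_j$, the first term on the right of \eqref{phase} is $O(r\theta^2)$. When $\alpha(w)<1$, the bound \eqref{rough} then improves to $C(\alpha(w)/r+\bar\beta)$.

For a line $L$ of $\mathcal G$ parallel to $k_j$, put $\delta_L:=\sum_L\beta+\min_L\alpha$. Each line has between $6m+1$ and $12m+1$ points, so the mean of $\delta_L$ over the lines is $O(\delta)$. By \eqref{angle} we have $\max_L\alpha\le C\delta_L$. Summing the improved bound shows that $\phi_j$ varies by at most $C\delta_L$ along $L$; again this is trivial unless $\delta_L$ is small. Choose one value of $\phi_j$ on each line. We obtain functions $h_1(t)$, $h_2(s)$, $h_3(s-t)$ that agree with $\phi_1,\phi_2,\phi_3$ at $w(s,t)$ up to errors of mean $O(\delta)$. Hence
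\begin{equation}\label{cauchy}
\|h_1(t)+h_2(s)+h_3(s-t)\|\quad\text{has mean $O(\delta)$ on }\mathcal G.
\end{equation}

\medskip\noindent{\bf Step 4: the phases are nearly affine.}
Fix an integer $\tau\in[0,2m]$. Compare \eqref{cauchy} at $(s,t)$ and $(s+\tau,t+\tau)$ for $|s|,|t|\le3m$. The term $h_3$ cancels. Fixing a suitable $s$, we find $\zeta(\tau)\in\R/\Z$, with $\zeta(0)=0$, such that
\begin{equation}\label{incr}
\|h_1(t+\tau)-h_1(t)-\zeta(\tau)\|\quad\text{and}\quad\|h_2(t+\tau)-h_2(t)+\zeta(\tau)\|
\end{equation}
have mean $O(\delta)$ over $|t|\le3m$, uniformly in $\tau$. Averaging over $|t|\le m$ gives
\[
\|\zeta(\sigma+\tau)-\zeta(\sigma)-\zeta(\tau)\|\le C\delta\quad\text{for }\sigma,\tau\ge0,\ \sigma+\tau\le2m,
\]
while \eqref{rough} gives $\|\zeta(1)\|\le C\delta$. Lift $\zeta$ to a real function with $\zeta(0)=0$ and increments $O(\delta)$. The number $\zeta(\sigma+\tau)-\zeta(\sigma)-\zeta(\tau)$ is within $C\delta$ of $\Z$, vanishes for $\tau=0$, and changes by $O(\delta)$ when $\tau$ increases by one. It is therefore $O(\delta)$.

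Put $\kappa:=\zeta(2m)/(2m)=O(\delta)$, $\zeta_0(\tau):=\zeta(\tau)-\kappa\tau$, and $M:=\max|\zeta_0|$. Since $\zeta_0(\tau)+\zeta_0(2m-\tau)=O(\delta)$, some $\tau\le m$ has $|\zeta_0(\tau)|\ge M-C\delta$. Then $M\ge|\zeta_0(2\tau)|\ge2M-C\delta$, so $M=O(\delta)$. Averaging \eqref{incr} over all pairs of points of $[-m,m]$, we get constants $c_1,c_2$ such that
\begin{equation}\label{affine}
\|\phi_1(w(s,t))-c_1-\kappa t\|+\|\phi_2(w(s,t))-c_2+\kappa s\|
\end{equation}
has mean $O(\delta)$ over $|s|,|t|\le m$.

\medskip\noindent{\bf Step 5: the global crystal.}
Let $\vartheta:=-4\kappa/(r\det(k_1,k_2))=O(\delta/r)$, and define
\[
\Gamma:=\{p\mid k_j^\vartheta\cdot p=c_j\ ({\rm mod}\ 1),\ j=1,2\}.
\]
We have $k_j^\vartheta\cdot p(w)=\phi_j(w)+\vartheta\det(k_j,w)+O(|\vartheta|+R\vartheta^2)$ modulo one. The middle term is $-\kappa t$ for $j=1$ and $\kappa s$ for $j=2$, and the error is $O(\delta)$. By \eqref{affine}, $\dist(p(w),\Gamma)$ has mean $O(\delta)$ over $|s|,|t|\le m$. On $B(w,r)$,
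\[
|f_{\Gamma_w}-f_\Gamma|\le\dist(p(w),\Gamma)+C\big(\alpha(w)+\delta\big).
\]
These $O(r^2)$ balls cover $B(0,R)$. Summing over them and using \eqref{local}, we arrive at $\int_{B(0,R)}|f_x-f_\Gamma|\le C\delta R^2$. This proves Theorem~\ref{rigid}.\qed

\section{Proof of the Lower Estimate}\label{sec:low}

We first show that a short motion of a dense fleet is locally almost rigid.

\begin{lemma}\label{step}
There is $\eta\in(0,1/10]$ with the following property. Let $x,y\in A$, $z\in\R^2$, $r\ge4$, and $H:=\{i\mid|y^i-x^i|>\eta\}$. Put
\[
E:=\#\{i\in H\mid x^i\text{ or }y^i\text{ lies in }B(z,4r)\}+K(4r)\,r\,(\mu_x+\mu_y)\big(B(z,80r)\big).
\]
Then some rigid motion $g$ satisfies
\[
\sum_{i\notin H,\ x^i\in B(z,2r)}|y^i-gx^i|\le CE.
\]
\end{lemma}

\begin{proof}
If $E\ge\eta r^2$, take the identity. Otherwise let $\Gamma,\Gamma'$ be the crystals given by Theorem~\ref{rigid} for $x,y$ on $B(z,4r)$. We have $|f_x-f_y|\le\eta$ outside the $1/4$-neighborhoods of the points $x^i,y^i$ with $i\in H$. Hence $\int_{B(z,3r)}|f_\Gamma-f_{\Gamma'}|\le C\eta r^2$ with $C$ independent of $\eta$. For small $\eta$, Lemma~\ref{compare} gives $\Gamma'=g\Gamma$, where $g$ moves the points of $B(z,3r)$ by at most $1/10$.

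Each term of the sum is then at most $1/5$. It is also at most $\dist(x^i,\Gamma)+\dist(y^i,\Gamma')$. Indeed, if this number is less than $4/5$, the sites of $\Gamma'$ nearest to $gx^i$ and $y^i$ are less than one apart and so coincide. It remains to apply \eqref{F} and \eqref{rig}.
\end{proof}

\begin{proof}[Proof of the lower estimate in Theorem~\ref{main}]
Translating a fleet by $d$ and using \eqref{energy} shows that $\Theta_2(n,d)\ge d$. We may therefore assume that $n$ is large and $d\le n^{1/4}$.

Let $a$ consist of $n$ sites of $\Lambda$ nearest to the origin. Then $\mu_a(B(0,4\rho))=0$ for some $\rho=c\sqrt n$. Obtain $b$ by shifting every odd horizontal row by $\lfloor d\rfloor e_1$. Consider any solution of \eqref{P}. By \eqref{energy}, the lengths $L_i$ of the paths of the disks satisfy $\sum L_i^2\le nT^2$. In particular, $T\ge cd$. We may assume that $T\le n^{1/4}$, since otherwise there is nothing to prove.

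Apply \eqref{mu} to $x(t)$ and to $a$, with a $1/\rho$-Lipschitz function $\varphi\ge0$ that equals one on $B(0,3\rho)$ and vanishes outside $B(0,4\rho)$. Subtraction gives
\begin{equation}\label{waste}
\mu_{x(t)}\big(B(0,3\rho)\big)\le\frac\omega\rho\sum_i(L_i+2)\le C\sqrt n\,T\quad\text{for all }t.
\end{equation}

Form the disjoint pairs $(i,i')$ for which $a^i\in B(0,\rho)$ lies in an even row and $a^{i'}=a^i+e_2$. Only $O(T^2)$ disks have $L_i>\rho$. Discard the pairs containing them, leaving at least $cn$ pairs, and set
\[
\Psi(x):=\sum_{(i,i')}\min\{|x^i-x^{i'}|,2d\}.
\]
Each term equals one at $a$ and is at least $\lfloor d\rfloor+1/2$ at $b$. Thus $\Psi(b)-\Psi(a)\ge cnd$.

Let $x,y$ be two states of the trajectory, $r:=4d$, and $K:=K(4r)$. Cover $B(0,2\rho)$ by balls $B(z,r)$ with $r$-separated centers in $B(0,2\rho)$. The balls $B(z,80r)$ have bounded overlap and lie in $B(0,3\rho)$. The pairs meeting $H$ change $\Psi$ by at most $(2/\eta)\sum|y^i-x^i|^2$. Any other pair whose term changes has $|x^i-x^{i'}|\le r$, so it lies in one ball $B(z,2r)$. Its term changes by at most $|y^i-gx^i|+|y^{i'}-gx^{i'}|$, with $g$ taken from Lemma~\ref{step}. Since $\#H\le\eta^{-2}\sum|y^i-x^i|^2$, that lemma and \eqref{waste} yield
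\[
|\Psi(y)-\Psi(x)|\le C\sum_i|y^i-x^i|^2+CKd\sqrt n\,T.
\]
Divide $[0,T]$ into $m$ equal intervals and use \eqref{energy} on each of them:
\[
cnd\le CnT^2/m+CmKd\sqrt n\,T.
\]
Choose $m=\lceil C'T^2/d\rceil$ with $C'$ so large that the first term on the right is at most half of the left side. Since $T^2/d\ge c$, we have $m=O(T^2/d)$. It follows that $d\sqrt n\le CKT^3$, as required.
\end{proof}

\section{Proof of the Upper Estimate}\label{sec:up}

A {\em maneuver} is a Lipschitz path of packings in which every disk has speed at most one. Its {\em mileage} is the total distance traveled by the disks, and its {\em cost} is $\int(\frac1n\sum_i|\dot x^i|^2)^{1/2}dt$. Reparametrization by arc length shows that $T_2(a,b)$ is at most the cost of any maneuver from $a$ to $b$. Also,
\begin{equation}\label{cost}
\text{cost}\le\big(\text{duration}\cdot\text{mileage}/n\big)^{1/2}\le\text{duration}.
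\end{equation}
Write $\xi(z)$ for the abscissa of $z$. A {\em spreading} shifts the disks horizontally by a nondecreasing function of their abscissas. It decreases no distance, and any two spreadings of one packing are joined by a straight maneuver.

We first handle bounded displacements. We then route disks on a slightly dilated lattice, and finally bring an arbitrary fleet to such a lattice. In the lemmas below, constants may depend on the parameters $D,D'\ge1$ and $q$.

\subsection{Bounded displacements}

\begin{lemma}\label{thin}
If $|a-b|_\infty\le D$ and $a$ lies in a strip of width $D$, there is a maneuver from $a$ to $b$ of duration $O(1)$.
\end{lemma}

\begin{proof}
Take the strip vertical. Cut it into columns of width $1/10$, and spread them far enough apart to be treated separately. Number the disks of a column by height; consecutive heights differ by more than $0.99$. Move each even disk a distance $3$, perpendicularly away from the line through its two neighbors. If it has only one neighbor, use the vertical line through that neighbor. Distances between neighbors increase. Heights change by less than $0.16$, so all other pairs keep a vertical gap above $1.6$.

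The column has split into three horizontally separated files, which we spread further apart. The disks of a file can move horizontally without meeting. Place them alternately on two vertical lines with even integer abscissas, and then round their heights to even integers. Thus $a$ is moved into $(2\Z)^2$ in time $O(1)$. Do the same with $b$, and apply a bounded translation to make the two sets of sites disjoint.

The remaining displacements are bounded. Color the disks with $O(1)$ colors so that disks of one color are far apart. Move one color at a time along the grid lines with an odd integer coordinate, which have distance at least one from all sites.
\end{proof}

\begin{lemma}\label{sweep}
Let $y_0,\ldots,y_M$ be packings, and let $\Sigma_1,\ldots,\Sigma_M$ be vertical strips whose left and right edges are nondecreasing in $j$. Suppose that every disk with different positions in $y_{j-1}$ and $y_j$ has both positions in $\Sigma_j$. Suppose also that the disks in $\Sigma_j$, taken alone, have a maneuver from $y_{j-1}$ to $y_j$ staying within distance $D$ of $\Sigma_j$. Then these maneuvers combine into one from $y_0$ to $y_M$, with additional duration $O(M+1)$ and additional horizontal travel $O(1)$ for each disk.
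\end{lemma}

\begin{proof}
Let $\sigma_j$ equal $-D-1$ to the left of $\Sigma_j$, zero on $\Sigma_j$, and $D+1$ to the right. Perform the $j$th maneuver with the spreading $\sigma_j$ in place, and then pass directly to the spreading $\sigma_{j+1}$ of $y_j$. Between the first opening and the last closing, the shift of each disk is nonincreasing.
\end{proof}

Suppose that $|a-b|_\infty\le D$ and $0\le\xi(a^i)<\ell$ for all $i$. For $1\le r\le\ell$, we can use the packings and strips
\begin{equation}\label{hybrid}
y_j^i:=\begin{cases}b^i-(D+1)e_1&\text{if }\xi(a^i)<jr,\\ a^i&\text{otherwise,}\end{cases}
\qquad\Sigma_j:=[(j-1)r-2D-1,\,jr]\times\R .
\end{equation}
After $\lceil\ell/r\rceil$ steps we reach a translate of $b$, and each disk takes part in $O(1)$ steps. With $r=1$, Lemmas~\ref{thin} and~\ref{sweep} give the following.

\begin{lemma}\label{narrow}
If $|a-b|_\infty\le D$ and $a$ lies in a strip of width $\ell\ge1$, there is a maneuver from $a$ to $b$ of duration $O(\ell)$ in which each disk travels $O(1)$.
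\end{lemma}

\begin{lemma}\label{box}
Let $\ell\ge1$, let there be $m\le\ell^2$ disks, and let $|a-b|_\infty\le D$. There is a maneuver from $a$ to $b$ of duration $O(\ell)$ and mileage $O(m)$ that stays within distance $O(1)$ of the axis-parallel bounding box of $a$.
\end{lemma}

\begin{proof}
Choose a constant $w\ge D+1$ such that the travel in Lemma~\ref{narrow} is at most $w-1$. We may assume that $\ell>2w+4D+1$. By averaging, there are vertical lines $L_j$ at spacing $\ell$ such that the numbers $m_j$ of points of $a$ within $w+2D$ of $L_j$ satisfy $\sum m_j\le C_0m/\ell\le C_0\ell$. Let the heights in the box range over $[0,H]$. If $H<C_0\ell$, apply Lemma~\ref{narrow}. Assume from now on that $H\ge C_0\ell$.

Let $G_j$ be the set of disks starting within $w$ of $L_j$, with heights $t_1\le\cdots\le t_g$. Taken alone, they can be {\em parked} on $L_j$. First move them linearly to the heights $(1-g/H)t_\nu+\nu\in[0,H]$, and then move them horizontally to $L_j$. No vertical gap falls below the smaller of one and its initial value, so no overlap occurs. Each disk travels $O(m_j)$.

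Let $a^*,b^*$ be obtained from $a,b$ by putting all the groups $G_j$ in these parked positions. To pass from $a$ to $a^*$, or from $b$ to $b^*$, apply Lemma~\ref{sweep} to the strips of half-width $w+D$ around those $L_j$ for which $G_j\ne\emptyset$. In one such strip, use Lemma~\ref{thin} to bring $G_j$ to its positions in $a$ while displacing the other disks by $D+1$ away from $L_j$. Then park $G_j$ and slide the other disks back. The total duration is $O(1+\sum m_j)=O(\ell)$, and the mileage is $O(m+\sum m_j^2)=O(m)$.

Finally, pass from $a^*$ to $b^*$ by applying Lemma~\ref{narrow} between all consecutive lines at once. By the choice of $w$, the moving disks stay at distance at least one from the lines.
\end{proof}

\begin{lemma}\label{split}
Let $|a-b|_\infty\le D$. Let vertical lines more than $2D$ apart divide the disks into groups according to the slab containing $a^i$. Suppose that each group, taken alone, has a maneuver from $a$ to $b$ staying within distance $D'$ of its slab.
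\begin{itemize}
\item[(i)] If there are $k$ lines, the fleet has a maneuver from $a$ to $b$ that consists of simultaneous horizontal translates of the group maneuvers, preceded and followed by auxiliary phases of duration $O(k)$. In these phases, heights change by $O(1)$.
\item[(ii)] Suppose that the lines form one or two arithmetic progressions with difference $h$, and that each disk travels at most $D'$ in the group maneuvers. If mutual distances are allowed to shrink by a factor $1+O(1/h)$, the auxiliary phases can be given duration $O(1)$, and each disk travels $O(1)$ in total. If distances were already allowed to shrink within the groups, the two factors multiply.
\end{itemize}
\end{lemma}

\begin{proof}
Number the lines $\xi=\xi_j$ consecutively. Put $W:=2D'+1$ and $\sigma(z):=jWe_1$ for $\xi_j\le\xi(z)<\xi_{j+1}$. Spread $a$ by $\sigma$ and run the group maneuvers, reaching the positions $b^i+\sigma(a^i)$. These differ from the spreading $b^i+\sigma(b^i)$ of $b$ only for disks that cross a line. For the $j$th line, both positions have abscissas in $[\xi_j+(j-1)W-D,\,\xi_j+jW+D]$. These strips are disjoint and have bounded width. Use a second spreading to open bounded gaps on both sides of each of them. Apply Lemma~\ref{thin} in all of them at once, and undo the two spreadings. This proves (i).

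For (ii), start the numbering near the origin and run each auxiliary phase in unit time. By periodicity, the abscissa of disk $i$ has the form
\[
\big(1+\kappa(t)/h\big)\xi(a^i)+v_i(t),
\]
where $\kappa\ge0$, $v_i$, and their derivatives are $O(1)$. The function $\kappa$ vanishes at both ends and is constant during the group maneuvers. Divide all abscissas by $1+\kappa(t)/h$. The speeds become bounded, and it remains to slow down by a constant factor.
\end{proof}

\begin{proposition}\label{bounded}
If $|a-b|_\infty\le D$ and $1\le k\le\sqrt n$, there is a maneuver from $a$ to $b$ of duration $O(k+\sqrt n/k)$ and cost $O\big(k+(\sqrt n/k)^{1/2}\big)$.
\end{proposition}

\begin{proof}
Divide the plane into columns of width $3D$, and rank the disks by initial abscissa. Cut on both sides of each column containing a disk whose rank is divisible by $\lfloor n/k\rfloor+1$. This makes at most $2k$ cuts. Each slab is a single column or contains at most $n/k$ disks. In the same way, divide each slab of the second kind by at most $2k$ horizontal cuts into single rows and cells with at most $n/k^2$ disks.

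Use Lemma~\ref{thin} for the single columns and rows, and Lemma~\ref{box} with $\ell=\sqrt n/k$ for the cells. Combine these maneuvers by two applications of Lemma~\ref{split}(i), first for the horizontal cuts and then for the vertical ones, letting all cells start together. The auxiliary phases have duration $O(k)$. The middle phase has duration $O(\sqrt n/k)$ and mileage $O(n)$. Apply \eqref{cost} to each phase.
\end{proof}

\subsection{Piecewise translations}

Call a pair $(a,b)$ an {\em $r$-simple move}, with parameters $q$ and $D$, if $|a-b|_\infty\le D$ and the following holds. There are $q$ families of equally spaced parallel lines, with spacings at least $r/D$, such that for the points $a^i$ farther than $D$ from all the lines, $b^i-a^i$ depends only on the cell of the arrangement containing $a^i$. Every move with bounded displacement is $1$-simple. Deleting disks preserves simplicity, and affine maps of bounded distortion only change $D$.

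\begin{lemma}\label{loose}
There are $C_1,r_1$, depending on $q$ and $D$, such that every $r$-simple move with $r\ge r_1$ has a maneuver of duration $O(1)$, provided that the mutual distances in $a$ and in $b$ are at least $1+C_1/r$.
\end{lemma}

\begin{proof}
After rescaling, it suffices to perform an $r$-simple move between packings in time $O(1)$ while letting distances shrink by a factor $1+O(1/r)$. We use induction on $q$. For $q=0$ the move is a translation. Otherwise take the last family vertical, and cut at distance $2D$ on both sides of each of its lines. Lemma~\ref{thin} handles the thin slabs, and the induction hypothesis handles the others. Combine them by Lemma~\ref{split}(ii).
\end{proof}

\begin{lemma}\label{simple}
There are $C_2$ and $\ell_0\ge C_2$, depending on $q$ and $D$, with the following property. Let $\ell\ge\ell_0$, $\lambda:=1+C_2/\ell$, and $r\ge1$. If $(a,b)$ is an $r$-simple move between configurations in $\Lambda$, there is a maneuver from $\lambda a$ to $\lambda b$ of duration $O(1+\ell/r)$ and cost $O(1+\sqrt{\ell/r})$.
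\end{lemma}

\begin{proof}
We may assume that $r\le\ell$. Cut the plane into vertical slabs of width $\ell$. By Lemma~\ref{split}(ii), rescaling, and \eqref{cost}, it suffices to move the disks of one slab from $a$ to $b$ in time $O(\ell/r)$ with travel $O(1)$ for each disk. For bounded $r$ this is Lemma~\ref{narrow}.

For large $r$, use \eqref{hybrid} and Lemma~\ref{sweep}. The move from $y_{j-1}$ to $y_j$ in $\Sigma_j$ is $r$-simple once the vertical lines $\xi\in r\Z$ are added. Each of these two packings consists of two pieces of translates of $\Lambda$, with a horizontal gap of at least one between them. Hence any two centers closer than $\sqrt3$ have abscissas differing by at least $1/2$. A horizontal stretch by a factor $1+O(1/r)$ therefore makes {\em all} mutual distances at least $1+C_1/r$. Here $C_1$ is chosen for all affine images of distortion at most two, which covers this stretch when $r$ is large. The stretch is a spreading that moves the disks of $\Sigma_j$ by $O(1)$. Apply Lemma~\ref{loose} and undo the stretch.
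\end{proof}

From now on $q$ and $D$ are absolute constants. A {\em round at scale $r$} is a sequence of $O(r)$ moves in $\Lambda$, each of them $r$-simple. By Lemma~\ref{simple}, a round can be performed on $\lambda\Lambda$ with
\begin{equation}\label{round}
\text{duration }O(r+\ell)\qquad\text{and}\qquad\text{cost }O(r+\sqrt{r\ell}).
\end{equation}

\subsection{Routing on the lattice}

Identify $\Lambda$ with $\Z^2$ through the basis $e_1,e_2$. A {\em block permutation of side $2^h$} is a permutation of the sites that preserves each square of some translate of the standard tiling by $2^h\times2^h$ squares.

\begin{lemma}\label{block}
A block permutation of side $2^h$ is a composition of rounds, with $O(h-j+1)$ rounds at scale $2^j$ for each $j=0,\ldots,h$.
\end{lemma}

\begin{proof}
Write both coordinates within a block in binary. Let $\pi_j$ interchange the digits of levels $j$ and $j+1$ in both coordinates, and put $r=2^j$. Inside every aligned square of side $4r$, the map $\pi_j$ permutes the sixteen squares of side $r$ by the same even permutation.

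Shifting every fourth row of $r$-squares by one square is a round at scale $r$, and so is shifting every fourth column. The commutator of two such shifts performs an L-shaped $3$-cycle of squares at each crossing and fixes all other squares. The L-shaped $3$-cycles inside a $4\times4$ array generate its alternating group, since their supports form a connected cover. Thus $\pi_j$ takes $O(1)$ rounds at scale $2^j$.

Apply (T3) in all blocks, using the same order of digits. A layer at level $j$ is performed by applying $\pi_{j-1},\ldots,\pi_0$, exchanging the required pairs of adjacent sites, and undoing the maps $\pi_i$. The exchange is a $1$-simple move. There are at most four layers at each level, which gives the stated count.
\end{proof}

Let $s$ be a power of two, and divide $\Z^2$ into {\em tiles} of side $S:=32s$. Tiles are {\em adjacent} if they share a side. A {\em flow} is a finitely supported antisymmetric integer function $F(P,Q)$ on pairs of adjacent tiles.

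\begin{lemma}\label{conveyor}
Let $w\in\{1,s\}$, and let $F$ be a flow with values in $w\Z$ and $|F|\le2sw$. Whenever $F(P,Q)>0$, let $F(P,Q)$ disks of $P$ be marked for transfer to $Q$, no disk being marked twice. Suppose that the transfer leaves at most $S^2$ disks in each tile. Then it can be performed by one block permutation of side $S$ and one round at scale $s$, with every unmarked disk staying in its tile.
\end{lemma}

\begin{proof}
At the same place in the middle of each tile, take a $w\times w$ hub. Join it to the sides by four arms of width $w$; their length is at least $15s$. Draw $F(P,Q)/w$ arcs from $P$ to $Q$ whenever this number is positive. The in-degree $i_P$ and out-degree $o_P$ are at most $8s$. Add $8s-\max\{i_P,o_P\}$ loops at $P$. By (T1), the arcs and loops split into $8s$ classes, each entering and leaving every tile at most once.

Each class defines a move of the contents of the sites, whether disks or vacancies. For an arc from $P$ to $Q\ne P$, shift the contents of the two arms between their hubs by one site toward the hub of $Q$. If a tile has both an entering and a leaving arc, join the two arms through the hub by $w$ disjoint straight or L-shaped lanes, and shift along these lanes too. If it has only an entering arc, discard the contents of the $w$ innermost sites of that arm. If it has only a leaving arc, the innermost sites of that arm become vacant. This move is $s$-simple, with the lines given by the sides and diagonals of the hubs.

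If $i_P\ge o_P$, every class enters $P$ by an arc or a loop, and so exactly $w(i_P-o_P)$ items are discarded in $P$. If $o_P\ge i_P$, every class leaves $P$, and nothing is discarded. Each arm is used in one direction only and is longer than $8s$. Hence all the items that are exported from $P$ or discarded in $P$ start in $P$, at distinct sites known in advance. By hypothesis, $P$ has at least $w(i_P-o_P)$ vacancies. Use the block permutation to put vacancies at the sites to be discarded and the marked disks at the sites to be exported.
\end{proof}

\begin{proposition}\label{route}
Let $a,b$ be configurations in $\Lambda$ with $|a-b|_\infty\le d$, and let $\ell,\lambda$ be as in Lemma~\ref{simple}. There is a maneuver from $\lambda a$ to $\lambda b$ of cost $O(d+\sqrt{d\ell})$ and duration $O(d+\ell\log^2(2d))$.
\end{proposition}

\begin{proof}
Take $s$ between $Cd$ and $2Cd$ with $C$ large. Only $O(ds)$ disks have to leave or enter each tile. Work in a large rectangle of tiles, and put stationary dummy disks at all its sites used by neither $a$ nor $b$. Delete fewer than $s$ dummies to make the total number of disks divisible by $s$. Each tile now has at least $S^2/3$ {\em residents}, meaning disks whose target is in the same tile. The dummies serve only to define the moves and are deleted before Lemma~\ref{simple} is applied.

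If a disk is bound for a diagonal neighbor of its tile, exchange it with a resident of a tile adjacent to both. Any family of disjoint exchanges between adjacent tiles takes $O(1)$ block permutations of side $2S$. Now every target is in the current tile or an adjacent one. Let $F(P,Q)$ be the number of disks bound from $P$ to $Q$ minus the number bound from $Q$ to $P$. Our choice of $s$ gives $|F|\le s^2$.

Order the tiles along a path of adjacent tiles. Let $F_1$ send from each tile to the next the remainder modulo $s$ of the number of disks in all tiles up to the current one. Then $|F_1|<s$, and $F_1$ turns all occupancies into multiples of $s$ in $[0,S^2]$. Define $F_1'$ in the same way for the target occupancies. The flow $F-F_1+F_1'$ takes the first set of rounded occupancies to the second. By (T2), it can be rounded to a flow $F_2$ with values in $s\Z$ and the same divergence. With $F_3:=F-F_1-F_2$, we have $|F_2|\le2s^2$ and $|F_3|\le2s$.

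Perform $F_1,F_2,F_3$ by Lemma~\ref{conveyor} with $w=1,s,1$, always marking residents not used before. There are enough of them, since $S^2/3>300s^2$. Afterwards, equally many disks have to cross each side of a tile in the two directions. Exchange them, and finish with a permutation inside the tiles.

We have used three rounds at scale $s$ and $O(1)$ block permutations of side at most $2^h:=2S=O(d)$. By Lemma~\ref{block} and \eqref{round}, the cost is at most
\[
C\sum_{j=0}^h(h-j+1)\big(2^j+\sqrt{2^j\ell}\big)=O(d+\sqrt{d\ell}),
\]
and the duration is at most $C\sum_{j=0}^h(h-j+1)(2^j+\ell)=O(d+\ell h^2)$.
\end{proof}

\subsection{Arbitrary fleets}

A uniform dilation is too expensive for a fleet of large diameter. We use optimal transport to create room only where it is needed.

\begin{lemma}\label{expand}
Let $a,b\in A$, $\ell\ge\max\{\ell_0,n^{1/4}\}$, and $\lambda=1+C_2/\ell$. There is a smooth convex function $\varphi$ with $|\nabla\varphi|\le C\sqrt n/\ell$ and $|D^2\varphi|\le C$ such that the map $\Phi(z):=z+\nabla\varphi(z)$ has the following property. Each of the configurations $\Phi(a)$ and $\Phi(b)$ can be assigned injectively to sites of $\lambda\Lambda$ with displacement $O(1)$.
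\end{lemma}

\begin{proof}
Let $\Omega$ be the union of the cells $V_i$ of $a$ and of $b$, so that $|\Omega|\le Cn$. Take $\psi$ from (T4), and put $\epsilon:=\lambda^2-1$. Let $\chi$ be a standard even mollifier supported in $B(0,1/\epsilon)$, and set $\varphi:=\frac\epsilon2\,\psi*\chi$. Then
\[
|\nabla\varphi|\le C\epsilon\sqrt n,\qquad|D^2\varphi|\le C\epsilon^2\sqrt n\le C,\qquad\Delta\varphi\ge\epsilon\,{\bf1}_\Omega*\chi .
\]

Fix a nonempty set $J$ of labels, and let $E$ be the union of their cells in $a$. Lemma~\ref{cell} gives $|E|\ge\omega\,\#J$. Let $E_1$ be the $1$-neighborhood of $E$, and put $v:=\max\{0,1-\dist(\cdot,E)\}$. Since $\int|v*\chi-v|\le\epsilon^{-1}\int|\nabla v|\le\epsilon^{-1}|E_1\setminus E|$, we obtain
\[
\int_{E_1}\Delta\varphi\ge\int v\,\Delta\varphi\ge\epsilon\int_Ev*\chi\ge\epsilon|E|-|E_1\setminus E|.
\]
The map $\Phi$ is injective, and $\det D\Phi\ge1+\Delta\varphi$. Therefore
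\[
|\Phi(E_1)|\ge(1+\epsilon)|E|\ge\lambda^2\omega\,\#J.
\]
Thus $\Phi(E_1)$ meets at least $\#J$ Voronoi hexagons of $\lambda\Lambda$. Their centers lie within $O(1)$ of the set $\{\Phi(a^i)\mid i\in J\}$. Hall's theorem gives the assignment, and the same argument applies to $b$.
\end{proof}

\begin{proof}[Proof of the upper estimate in Theorem~\ref{main}]
Since $\varphi$ is convex, the straight motion from $a$ to $\Phi(a)$ decreases no distance. It takes time $O(\sqrt n/\ell)$. Use Proposition~\ref{bounded} to move on to the assigned sites of $\lambda\Lambda$. Do the same for $b$. The Lipschitz constant of $\Phi$ is bounded, so the two lattice configurations are within $O(d)$ of each other. Join them by Proposition~\ref{route}. For $1\le k\le\sqrt n$ and $\ell\ge\max\{\ell_0,n^{1/4}\}$, we get a maneuver from $a$ to $b$ with
\begin{align}
\text{cost}&\le C\big(\sqrt n/\ell+k+(\sqrt n/k)^{1/2}+d+\sqrt{d\ell}\big),\label{finalcost}\\
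\text{duration}&\le C\big(\sqrt n/\ell+k+\sqrt n/k+d+\ell\log^2(2d)\big).\label{finaltime}
\end{align}
In \eqref{finalcost}, take $k=n^{1/6}$ and $\ell=\max\{\ell_0,n^{1/4},(n/d)^{1/3}\}$. The cost is $O(d^{1/3}n^{1/6})$ if $d\le n^{1/4}$, and $O(d)$ otherwise.
\end{proof}

\section{Marine Surface Vehicle Model}\label{sec:marine}

Consider vessels represented by equal safety disks, as in the model of \cite{source}, with equal independent bounds on their desired velocities. This is problem $(P)$ with $U=U_\infty$.

These bounds do not limit the actual speeds uniformly in $n$. Put an idle vessel at the origin, in contact with two straight chains of $m$ touching vessels along the directions $(\pm\cos\theta,-\sin\theta)$. Let all vessels in the chains apply unit thrust toward the origin. If a chain advances with speed $w$, it transmits the force $m(1-w)$. The idle vessel then has initial speed $v=2m(1-w)\sin\theta$, and contact requires $w=v\sin\theta$. For $\sin^2\theta=1/(2m)$ we get $w=1/2$ and $v=\sqrt{m/2}$.

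Even with such forces available, congestion dominates the worst-case time for all displacements up to about $n^{1/4}$.

\begin{theorem}\label{marine}
Under {\rm(H1)} and {\rm(H2)}, for all $n\ge2$ and $d\ge1$,
\[
c\Big(d+\frac{d^{1/3}n^{1/6}}{\log^{\gamma/3}(2d)}\Big)\le\Theta_\infty(n,d)\le C\big(d+n^{1/4}\log^2(2d)\big).
\]
Consequently, $\Theta_\infty(n,d)/d\to\infty$ as $n\to\infty$ if $d=o\big(n^{1/4}/\log^{\gamma/2}n\big)$, whereas this ratio is bounded if $d\ge n^{1/4}\log^2n$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{main}, because $U_\infty\subset U_2$. Every maneuver is feasible for $U_\infty$, so the upper bound follows from \eqref{finaltime} with $k=n^{1/4}$ and $\ell=\max\{\ell_0,n^{1/4}\}$.
\end{proof}

Theorem~\ref{main} also describes the energy needed by a fleet with unconstrained controls. By \eqref{energy}, $\sqrt n\,T_2(a,b)$ is the infimum of the lengths of paths from $a$ to $b$ in $A$. The first inequality in \eqref{energy} holds for any control. By the Cauchy--Schwarz inequality, the infimum of $\int_0^T\sum_i|u^i|^2dt$ over transfers in a prescribed time $T$ is therefore $nT_2(a,b)^2/T$. For bounded $d\ge1$, its worst-case value has exact order $n^{4/3}/T$, compared with $n/T$ for vessels that could pass through one another.

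\section{Concluding Remarks}\label{sec:concl}

For equal disks in open water, we determined the worst-case minimum time of the power-constrained sweeping process up to a power of $\log(2d)$, and up to constants when $d\ge1$ is bounded. For individually bounded thrusts, we located the threshold between congested and proportional travel times up to logarithmic factors.

Three questions remain open. We do not know whether $K(R)$ in Theorem~\ref{rigid} can be taken constant; this would remove the logarithm from Theorem~\ref{main}. For $U_\infty$ and bounded $d$, our estimates leave the exponent of $n$ between $1/6$ and $1/4$, and its value depends on how well contact forces can concentrate the power of a fleet over a long time. Finally, our arguments do not cover unequal radii or fixed obstacles.

\begin{thebibliography}{99}

\bibitem{benes} V.~E. Bene\v{s}, {\em Mathematical Theory of Connecting Networks and Telephone Traffic}, Academic Press, 1965.

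\bibitem{brb} P. Bettiol, J. Rouot, and P. Bruneau, Necessary conditions for free end-time sweeping process problems, arXiv:2610.09750, 2026.

\bibitem{blr} M. Blum, M. Luby, and R. Rubinfeld, Self-testing/correcting with applications to numerical problems, {\em J. Comput. System Sci.} 47 (1993).

\bibitem{brenier} Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, {\em Comm. Pure Appl. Math.} 44 (1991).

\bibitem{source} T.~H. Cao, N.~T. Khalil, B.~S. Mordukhovich, D. Nguyen, T. Nguyen, and F.~L. Pereira, Optimization of controlled free-time sweeping processes with applications to marine surface vehicle modeling, arXiv:2105.03490, 2021.

\bibitem{cmnp} T.~H. Cao, B.~S. Mordukhovich, T. Nguyen, and T. Phung, Optimal control of prox-regular sweeping processes with variable time, arXiv:2610.13327, 2026.

\bibitem{ccf} A. Chambolle, S. Conti, and G. Francfort, Korn--Poincar\'e inequalities for functions with a small jump set, {\em Indiana Univ. Math. J.} 65 (2016).

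\bibitem{cmnn} G. Colombo, B.~S. Mordukhovich, D. Nguyen, and T. Nguyen, Discrete approximations and optimality conditions for controlled free-time sweeping processes, arXiv:2310.10782, 2023.

\bibitem{cp} G. Colombo and M. Palladino, The minimum time function for the controlled Moreau's sweeping process, {\em SIAM J. Control Optim.} 54 (2016).

\bibitem{dfkms} E.~D. Demaine, S.~P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, Coordinated motion planning: reconfiguring a swarm of labeled robots with bounded stretch, {\em SIAM J. Comput.} 48 (2019); arXiv:1801.01689.

\bibitem{ft} L. Fejes T\'oth, {\em Lagerungen in der Ebene, auf der Kugel und im Raum}, Springer, 1953.

\bibitem{fks} M. Friedrich, L. Kreutz, and B. Schmidt, Emergence of rigid polycrystals from atomistic systems with Heitmann--Radin sticky disk energy, {\em Arch. Ration. Mech. Anal.} 240 (2021).

\bibitem{hb} R. Hedjar and M. Bounkhel, An automatic collision avoidance algorithm for multiple marine surface vehicles, {\em Int. J. Appl. Math. Comput. Sci.} 29 (2019).

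\bibitem{hyers} D.~H. Hyers, On the stability of the linear functional equation, {\em Proc. Natl. Acad. Sci. USA} 27 (1941).

\bibitem{mag} A. Magazinov, On percolation of two-dimensional hard disks, arXiv:1709.03111, 2017.

\bibitem{mv} B. Maury and J. Venel, A discrete contact model for crowd motion, {\em ESAIM Math. Model. Numer. Anal.} 45 (2011).

\bibitem{mccann} R.~J. McCann, A convexity principle for interacting gases, {\em Adv. Math.} 128 (1997).

\bibitem{mnn} B.~S. Mordukhovich, D. Nguyen, and T. Nguyen, Optimal control of sweeping processes in unmanned surface vehicle and nanoparticle modeling, arXiv:2311.12916, 2023.

\bibitem{moreau} J.~J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, {\em J. Differential Equations} 26 (1977).

\bibitem{sch} A. Schrijver, {\em Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

\end{thebibliography}
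\end{document}
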